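\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\marg}{\operatorname{marg}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\pred}[1]{\mathbf{1}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal classification for semimetrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal error of margin-based classification in semimetric spaces and attain it efficiently. Suppose that deleting $k$ of $n$ training examples leaves a set with margin greater than $\gamma$ and $\gamma$-packing number $d$. Without knowing $k$, $\gamma$ or $d$, our learner runs in time $\tilde O(n^2)$ and has error $k/n+O((\sqrt{kA}+A)/n)$ with probability $1-\delta$, where $A=d+\ln(1/\delta)$. This removes the logarithmic factors from the bound of Gottlieb and Kontorovich. For a known margin we also find the leading constant. In every semimetric space with $\gamma$-packing number $2\le M\le n$, the minimax expected error at outlier rate $\eta\le1/16$ is $\eta+c_\infty\sqrt{2\eta(M-1)/n}\pm O(M/n)$, where $c_\infty=0.16997\ldots$, and one pass over the sample attains it. Both results rest on a random partition that ignores the labels, yet on average fits them as well as the best deletion of outliers.
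\end{abstract}

\section{Introduction}
A semimetric is a symmetric distance function that is not required to obey the triangle inequality. \citet{GK15} showed that a margin suffices for learning in such spaces, at a rate within logarithmic factors of the best possible; see also the journal version \citep{GKN17}. In this paper we close the remaining gap.

\paragraph{Background and motivation.}
The learner of Gottlieb and Kontorovich deletes $k$ points from the sample $S$, so that the remaining set $S'$ has margin greater than $\gamma$. It then applies the nearest-neighbor rule to a $\gamma$-net of $S'$. Their Theorem~13 bounds the error by
\begin{equation}\label{eq:old}
\frac kn+O\left(\frac{\sqrt{k(\bar d\ln n+\ln(1/\delta))}+\bar d\ln n+\ln(1/\delta)}{n}\right),
\end{equation}
where $\bar d=(2\rad(S')/\gamma)^{\dens(S')}$ is an upper estimate of the packing number of $S'$ in terms of its radius and density dimension. Their Theorem~9 chooses $\gamma$ and the deleted points by solving a vertex cover problem for each candidate margin. This takes time $O(n^{4.373})$, or $O(n^2\log n)$ if a factor of $2$ in the bound is tolerated.

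The factor $\ln n$ comes from sample compression, where it is unavoidable in general \citep{HK19}. For a metric one can sidestep it by cutting the space into cells of diameter at most $\gamma$ and voting in each cell, at the price of a packing number at scale $\gamma/2$. That argument needs the triangle inequality: in a semimetric, a small ball around an outlier may contain much of both classes.

\paragraph{Main results.}
Our main theorem (Theorem~\ref{thm:main}) replaces (\ref{eq:old}) by
\begin{equation}\label{eq:new}
\frac kn+O\left(\frac{\sqrt{k(d+\ln(1/\delta))}+d+\ln(1/\delta)}{n}\right),
\end{equation}
where $d$ is the $\gamma$-packing number of $S'$ itself. One classifier, computed in time $\tilde O(n^2)$, satisfies (\ref{eq:new}) for all $\gamma$ and all $S'$ at once. It therefore also competes with deletions made to lower the packing number, which a minimum vertex cover does not take into account. The learner reports a certificate of its own error.

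For a known margin, a much simpler rule is minimax optimal including the constant in front of the square root (Theorems~\ref{thm:sharp} and~\ref{thm:lower}). The lower bounds hold in each individual space. Thus, for outlier rates up to $1/16$ and up to an additive $O(M/n)$, a semimetric space with packing number $M$ is exactly as hard to learn in as $M$ isolated points.

Our classifiers are decision lists of balls rather than nearest-neighbor rules: a point is assigned to the \emph{first} net point that covers it. Lemma~\ref{lem:voronoi} shows that this change matters even in metric spaces. The key fact (Lemma~\ref{lem:swap}) is that when centers arrive in random order, the damage done by outlying centers is paid for by the outliers that become covered, with no loss in the constant.

\paragraph{Related work.}
Voting in the Voronoi cells of a net was studied for metrics by \citet{KSU17}. Building on the stable compression schemes of \citet{BHMZ20}, \citet{HK21} proved a bound without logarithms for that rule at a fixed radius. Their argument gives (\ref{eq:new}) when $k=0$ and $\gamma$ is fixed. For $k>0$ their bound is centered at the rule's own sample error, which can far exceed $k/n$ unless the net is large (Lemma~\ref{lem:voronoi}).

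The partial labelings with margin greater than $\gamma$ form a partial concept class \citep{AHHM21}, whose VC dimension is the packing number $M$ of the space; \citet{ALMW26} take this view of margins in metric spaces. The optimal realizable rate for partial classes is due to \citet{ACSZ23}. Recently \citet{Zou26} obtained the agnostic excess error $O(\sqrt{(M+\ln(1/\delta))/n})$, which does not improve when outliers are few. \citet{MQZ26} obtained the optimal fast rate for total classes. These two methods might be combined to give the fast rate at a fixed margin, but neither paper states this. Both learners, as described, take exponential time, and neither addresses the choice of margin or the sharp constant. The constant $c_\infty$ was identified by \citet{KP19} in their exact lower bound for agnostic learning. Our contribution on this point is the matching upper bound in every semimetric space.

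At a fixed radius, our partition is the one produced by the Pivot algorithm of \citet{ACN08} for correlation clustering. \citet{Vel22} relates the same random process to a $2$-approximation of vertex cover. Decision lists of balls were used as classifiers by \citet{MS05}.

\section{Preliminaries}
\paragraph{Semimetric spaces.}
A semimetric on $\X$ is a symmetric map $\rho:\X^2\to[0,\infty)$ that vanishes exactly on the diagonal. We assume that it is measurable and can be evaluated in unit time. Balls are closed: $B_r(x)=\{x':\rho(x,x')\le r\}$. A set is \emph{$r$-separated} if all its pairwise distances exceed $r$, and an \emph{$r$-net} is a maximal such set. The packing number $\M(r,Q)$ is the largest size of an $r$-separated subset of $Q$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\paragraph{Learning model.}
The sample $S$ consists of $n$ independent draws from a distribution $P$ on $\X\times\{-1,1\}$, and $\err(h)=P(h(X)\ne Y)$. For $S'\subseteq S$, let $\marg(S')$ be the least distance between oppositely labeled examples of $S'$, or $\infty$ if there are none. We call $S$ \emph{$(k,\gamma,d)$-separable} if some $S'\subseteq S$ has
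\[
|S\setminus S'|\le k,\qquad \marg(S')>\gamma,\qquad \M(\gamma,S')\le d.
\]
The examples of $S\setminus S'$ are the \emph{outliers}. Similarly, $P\in\calP(\gamma,\eta)$ means that there is an outlier set $\Lambda\subseteq\X\times\{-1,1\}$ with $P(\Lambda)\le\eta$, outside which oppositely labeled examples are more than $\gamma$ apart.

\paragraph{Ball lists.}
A \emph{ball list} is a finite sequence of balls. The \emph{cell} of a ball is its part outside all earlier balls. Points in no ball are \emph{uncovered}, and form one further cell, the \emph{remainder}. A \emph{list classifier} gives one label to each cell. To \emph{extend a list greedily} by $x_1,\ldots,x_q$ at radius $r$, take the points in turn and append $B_r(x_i)$ whenever $x_i$ is currently uncovered. The new centers are $r$-separated.

\section{Voronoi cells vs.\ ball lists}
A net gives rise to two partitions, one by nearest center and one by first covering center. We begin by showing that a few outliers can ruin the former.

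\begin{lemma}\label{lem:voronoi}
For every $t\ge1$ and $\eta\in(0,1)$ there are a finite metric space with $\M(\gamma,\X)\le3$ and a $P\in\calP(\gamma,\eta)$ giving positive mass to every point, with the following property. Every net of $\X$, at any radius, either has at least $t$ points, or has Voronoi cells on which every labeling has error at least $(1-\eta)/4$.
\end{lemma}
\begin{proof}
The space consists of three groups. The sets $\X_+$ and $\X_-$ have $2t$ points each, and there is a hub $w_{I,J}$ for each pair of $t$-subsets $I\subset\X_+$, $J\subset\X_-$. The hub $w_{I,J}$ is at distance $2$ from the points of $I\cup J$. Distances within a group are $3$, and all others are $4$. This is a metric, and we take $\gamma=3$. Spread mass $(1-\eta)/2$ uniformly on each of $\X_\pm$, with label $\pm1$, and mass $\eta$ on the hubs.

For $r\ge4$, an $r$-net has a single cell. For $3\le r<4$, it has at most one point from each group, so by maximality it contains a hub $w_{I,J}$. The cell of that hub contains $I$ and $J$, each of mass $(1-\eta)/4$. For $r<3$, a net with fewer than $t$ points would be disjoint from $I\cup J$ for more than $t$ pairs $(I,J)$. By maximality it would contain all the corresponding hubs, a contradiction.
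\end{proof}

Ball lists behave differently. A \emph{marked example} is a triple $Z=(X,Y,F)$, where $F=1$ for an outlier and $F=0$ otherwise. Its \emph{corrected label} is $Y^*=(-1)^FY$. A \emph{sequential rule} builds a list from $Z_1,\ldots,Z_m$ as follows. At time $t$, as a function of $Z_1,\ldots,Z_{t-1}$, it either passes or proposes a radius $r_t$. If it proposes and $X_t$ is uncovered, then $B_{r_t}(X_t)$ is appended.

\begin{lemma}\label{lem:swap}
Let $Z_1,\ldots,Z_m,Z$ be exchangeable marked examples, among which oppositely labeled non-outliers are always more than $\gamma$ apart. Build a list by a sequential rule whose radii are at most $\gamma$, and let $h^*$ give the cell of each ball the corrected label of its center. Then
\[
\P(X\text{ is covered},\ h^*(X)\ne Y)\le\P(X\text{ is covered},\ F=1).
\]
\end{lemma}
\begin{proof}
Whenever $\rho(X_t,X)\le\gamma$, we have
\begin{equation}\label{eq:pair}
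\pred{Y_t^*\ne Y}+\pred{Y^*\ne Y_t}\le F_t+F.
\end{equation}
Indeed, if neither example is an outlier, their labels agree and the left side is $0$. If exactly one is, the left side is $\pred{Y_t=Y}+\pred{Y_t\ne Y}=1$. If both are, the right side is $2$.

Let $G_t$ be the event that $X$ lies in a cell opened at time $t$. It says that the rule proposes at time $t$, that $X_t$ and $X$ are both uncovered after time $t-1$, and that $\rho(X_t,X)\le r_t$. This event is unchanged by swapping $Z_t$ and $Z$. Multiplying (\ref{eq:pair}) by its indicator and taking expectations therefore gives $2\P(G_t,Y_t^*\ne Y)\le2\P(G_t,F=1)$. Now sum over $t$.
\end{proof}

The learner does not know the marks, and it does not need them: a majority vote in each cell fits the voters at least as well as $h^*$ does.

\section{Basic constructions}
The algorithms of Section~\ref{sec:algs} use three more tools.

\paragraph{Coverage.}
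The first is a standard leave-one-out estimate.

\begin{lemma}\label{lem:cover}
Let $X_1,\ldots,X_q,X$ be exchangeable. Extend a fixed list greedily by $X_1,\ldots,X_q$ at a fixed radius, and let $T$ be the number of balls added. Then
\begin{enumerate}
\item[(a)] $\P(T\le t,\ X\text{ is uncovered})\le(t+1)/(q+1)$ for every integer $t\ge0$;
\item[(b)] $\P(X\text{ is uncovered})\le\E T/q$ if $q\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $X_{q+1}=X$. Let $u_i$ be the probability that after $i$ steps at most $t$ balls have been added and $X$ is uncovered. The sequence $u_i$ is non-increasing. By exchangeability, $u_i$ is also the probability that $X_{i+1}$ opens one of the first $t+1$ new balls. Hence $\sum_{i=0}^qu_i\le t+1$, which gives (a). For $t=\infty$ we have $\sum_{i=0}^{q-1}u_i=\E T$, which gives (b).
\end{proof}

\paragraph{Critical radius.}
For a sequence $Q$ of points and an integer $t\ge1$, let $\Gamma_t(Q)$ be the least $r\ge0$ such that the greedy list on $Q$ has at most $t$ balls at \emph{every} radius $r'\ge r$. The minimum exists because the number of balls is a right-continuous step function of the radius.

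\begin{lemma}\label{lem:radius}
If $\M(\gamma,Q)\le t$, then $\Gamma_t(Q)\le\gamma$. If $Q$ consists of $q\ge2$ points in uniformly random order, then $\Gamma_t(Q)$ can be computed in expected time $O(q^2\log^4q)$.
\end{lemma}
\begin{proof}
At any radius $r'\ge\gamma$ the centers are $\gamma$-separated, which proves the first claim.

The centers at radius $r$ form the lexicographically first maximal independent set of the graph joining points at distance at most $r$. By \citet[Theorem~1]{BDHSS19}, and independently \citet{CZ19}, this set can be maintained for a random vertex order in expected time $O(\log^4q)$ per edge update, provided the updates do not depend on the order. Insert all edges by increasing length, and record the size of the set after each distinct length.
\end{proof}

\paragraph{Restarts.}
Lemma~\ref{lem:swap} holds only on average, so we shall draw many lists. Selecting the $i$th one incurs a penalty that grows like $\ln i$. The next lemma shows that a long wait is compensated by a correspondingly good outcome. Its proof is a bucketing argument in the manner of \citet{Lev85}.

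\begin{lemma}\label{lem:restart}
Let $\xi_1,\xi_2,\ldots\ge0$ be iid, with $\E[\xi_1\mid\calE]\le z$ for some event $\calE$ of probability at least $1/2$. Let $\alpha>0$, $\delta\in(0,1)$ and $T=\lfloor z/\alpha\rfloor+2$. There is an integer $t\ge0$ such that, with probability at least $1-\delta$, some index
\[
i\le\big\lceil4\min\{T,(t+2)^2\}\ln(1/\delta)\big\rceil
\]
satisfies $\xi_i\le z+\alpha-t\alpha$.
\end{lemma}
\begin{proof}
The variable $\zeta=(z+\alpha-\xi_1)/\alpha$ is less than $T$, and $\E[\zeta\mid\calE]\ge1$. So $\sum_{t=0}^{T-1}\P(\zeta\ge t\mid\calE)\ge1$. The weights $\pi_t=\frac1{2T}+\frac1{2(t+2)^2}$ sum to less than $1$ over the same range. Hence some $t$ has $\P(\zeta\ge t\mid\calE)\ge\pi_t$, and so $\P(\zeta\ge t)\ge\pi_t/2$. Then $\lceil(2/\pi_t)\ln(1/\delta)\rceil$ draws suffice.
\end{proof}

\section{Classification algorithms}\label{sec:algs}
We first give a learner that receives an integer $D$ and a number $K$, with $1\le D\le K\le n$. These are upper estimates of the packing number and of the number of outliers. The learner is not told $\gamma$. Afterwards we remove the need for $D$ and $K$. Assume $n\ge2$, and put
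\[
\omega=\sqrt{K/D},\qquad\Delta=\sqrt{KD}=\omega D=K/\omega,\qquad L=\lceil8\ln\omega\rceil+1 .
\]
Note that $L^2=O(\omega)$ and $e^{-L}\le(7/8)^L\le1/\omega$.

\subsection{A single trial}
A \emph{trial} puts $S$ in uniformly random order. It builds a list from the first $\lfloor n/2\rfloor$ positions, and labels the cells using the other $v=\lceil n/2\rceil$ positions, the \emph{voters}. Stage~1 aims to cover all but $O(K)$ examples with $O(D)$ balls. Stage~2 then shrinks the remainder geometrically.

\paragraph{Stage 1.}
Let $b=nD/K$ and $b_s=\lfloor2^{-s}b/32\rfloor$. Phase $s=1,2,\ldots$ owns seven \emph{calibration segments} and one \emph{building segment}, each of $b_s$ positions. The calibration segments of all phases come first in the order, followed by the building segments by increasing $s$. Together they occupy at most $b/4\le n/4$ positions. Starting from the empty list, phase $s$ runs as follows.
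\begin{enumerate}
\item Drop the currently covered points from its eight segments.
\item Let $r$ be the largest value of $\Gamma_{2D}$ on the seven calibration segments.
\item Extend the list greedily by the building segment at radius $r$, adding at most $2D$ balls. If a further ball is called for, go to phase $s+1$. Otherwise the phase \emph{succeeds}, and Stage~1 ends.
\end{enumerate}
A phase with $b_s=0$ succeeds trivially.

\paragraph{Stage 2.}
Read positions $\lfloor n/4\rfloor+1,\ldots,\lfloor n/2\rfloor$ in order, in at most $L$ rounds. A round collects the points that were uncovered at its start into $2L$ consecutive blocks of $32D$ points each. Let $r$ be the median of $\Gamma_{24D}$ over the first $2L-1$ blocks. The points of the last block extend the list greedily at radius $r$, as they arrive. If the positions run out, the stage ends at once.

\paragraph{Voting.}
Each cell receives the majority label of the voters in it. Group $0$ consists of the cells of Stage~1 and the final remainder. For $1\le j\le L$, group $j$ consists of the cells opened in round $j$. Let $t_j$ be the number of cells in group $j$, and $e_j$ the number of misclassified voters in those cells. Thus $t_j\le32D$ for $j\ge1$.

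\begin{lemma}\label{lem:trial}
For every fixed sample $S$, a trial satisfies the following.
\begin{enumerate}
\item[(a)] $\E t_0=O(D)$, and $\E e_j=O((7/8)^jK)$ for $j\ge1$.
\item[(b)] If $S$ is $(k,\gamma,D)$-separable with $k\le K$, then there is an event $\calE$ of probability at least $3/4$ such that $\E[\sum_je_j\mid\calE]\le vk/n+O(\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(X,Y)$ be the example at a fixed voter position.

(a). Given the segments of the earlier phases, the eight segments of phase $s$ are exchangeable. The phase can fail only if its building segment has a strictly larger $\Gamma_{2D}$ than the other seven, which has probability at most $1/8$. So phase $s$ is reached with probability at most $8^{1-s}$, and $\E t_0=O(D)$.

For $j\le L$, let $U_j$ be the event that round $j$ starts and $X$ is uncovered at that moment. Let $U_{L+1}$ be the event that all rounds are completed and $X$ is still uncovered. Apply Lemma~\ref{lem:cover}(a) to the building segment of phase $s$, conditionally on the earlier phases and on the calibration segments of phase $s$. Summing over $s$ gives
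\[
\P(U_1)\le\sum_{s\ge1}8^{1-s}\,\frac{2D+1}{b_s+1}\le\sum_{s\ge1}8^{1-s}\cdot\frac{96\cdot2^sK}{n}=O(K/n).
\]

For round $j$, condition on
\begin{equation}\label{eq:cond}
\text{the prefix preceding the round, and the set of later positions holding uncovered points.}
\end{equation}
This determines whether $U_j$ holds and whether the round will be completed. The later uncovered examples are still uniformly arranged among their positions. Suppose that $U_j$ holds and the round will be completed. The $2L$ blocks are exchangeable, so with probability at least $1/2$ the last block has $\Gamma_{24D}\le r$. In that case it adds at most $24D$ balls. The expected number of balls added is thus at most $28D$. Lemma~\ref{lem:cover}(b), applied given the first $2L-1$ blocks, shows that $X$ stays uncovered with probability at most $28/32$. Therefore
\begin{equation}\label{eq:decay}
\P(U_j)=O\big((7/8)^jK/n\big),\qquad1\le j\le L+1.
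\end{equation}
Since $\E e_j\le v\,\P(U_j)$, part (a) follows.

(b). We first bound the final remainder. Let $U_\infty$ be the event that the positions run out in a round at whose start $X$ was uncovered. For a position $i$ of Stage~2, let $W_i$ be the event that its point is collected into a block. Whether the stage is still running at $i$, and the list at the start of the current round, depend only on earlier positions. Swapping position $i$ with that of $X$ therefore gives $\P(W_i)\ge\P(U_\infty)$. At most $64DL^2$ of the events $W_i$ occur, and Stage~2 has at least $n/5$ positions. So $\P(U_\infty)=O(DL^2/n)$, and with (\ref{eq:decay}),
\begin{equation}\label{eq:rest}
\P(X\text{ is uncovered at the end})\le\P(U_{L+1})+\P(U_\infty)=O(\Delta/n).
\end{equation}

Next we control the radii. Mark the outliers of $S$. Let $\calE$ be the event that the calibration segments of Stage~1 contain at most $D$ outliers in total. The expected number is at most $kb/(4n)\le D/4$, so $\P(\calE)\ge3/4$. On $\calE$, each calibration segment has $\gamma$-packing number at most $2D$. By Lemma~\ref{lem:radius}, all radii of Stage~1 are then at most $\gamma$. Since $\calE$ is determined by the first $\lfloor b/4\rfloor$ positions, the mark $F$ of $(X,Y)$ satisfies
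\begin{equation}\label{eq:mark}
\P(F=1\mid\calE)\le\frac k{n-b/4}\le\frac{k+D}n.
\end{equation}

Call a round \emph{dirty} if, at its start, at least half of the uncovered examples in later positions (voters included) are outliers. Call it \emph{unsafe} if it is not dirty and it computes a radius greater than $\gamma$. In an unsafe round, some $L$ of the first $2L-1$ blocks have $\Gamma_{24D}>\gamma$. By Lemma~\ref{lem:radius}, each of these contains more than $23D$ outliers. Condition on (\ref{eq:cond}), and apply Hoeffding's inequality for sampling without replacement \citep{Hoe63} to each union of $L$ blocks. The round is unsafe with probability at most
\[
4^L\exp\big(-2\cdot32DL\cdot(7/32)^2\big)\le e^{-L}\le1/\omega.
\]
Together with (\ref{eq:decay}), this yields
\begin{equation}\label{eq:unsafe}
\sum_{j=1}^L\P(U_j,\ \text{round $j$ is unsafe})=O(\Delta/n).
\end{equation}

For the analysis, truncate the list just before the first round that is dirty or unsafe, if there is one. If $\calE$ fails, take the empty list. The truncated list is built by a sequential rule with radii at most $\gamma$. Define $h^*$ by the corrected labels on the cells of its balls, and by a single fair coin on its remainder $R$. Lemma~\ref{lem:swap} gives
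\[
\P(\calE,\ h^*(X)\ne Y)\le\P(\calE,\ X\notin R,\ F=1)+\tfrac12\P(\calE,\ X\in R).
\]
Split the last term according to how the truncated list ends. Suppose it ends at a dirty round. Given the prefix preceding that round, our voter is uniform among the later examples, so the conditional probabilities obey $\frac12\P(X\in R)\le\P(X\in R,F=1)$. If the list ends at an unsafe round, use (\ref{eq:unsafe}). If it was not truncated, use (\ref{eq:rest}). Altogether,
\[
\P(\calE,\ h^*(X)\ne Y)\le\P(\calE,\ F=1)+O(\Delta/n).
\]
By (\ref{eq:mark}), $\P(h^*(X)\ne Y\mid\calE)\le(k+O(\Delta))/n$. The same $h^*$ serves every voter position, and it is constant on each cell of the full list. So the majority labels misclassify no more voters than $h^*$ does.
\end{proof}

\subsection{Choosing among trials}
The procedure $\Fit(S,D,K,\delta)$ runs $N=\lceil16\,\omega\ln(1/\delta)\rceil$ independent trials. Trial $i$ receives the score
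\[
\beta_i=\frac1v\sum_{j=0}^L\Big(e_j+\sqrt{2e_ja_j}+2a_j\Big),\qquad a_j=t_j+j+D+1+2\ln i.
\]
The procedure returns the least score $\beta$ and the corresponding classifier $h$.

\begin{theorem}\label{thm:fit}
Let $\delta\le1/2$ and $\ln(1/\delta)\le D\le K\le n$.
\begin{enumerate}
\item[(a)] If $S$ is drawn iid, then $\err(h)\le\beta$ with probability at least $1-e^{-D}$.
\item[(b)] If a fixed $S$ is $(k,\gamma,D)$-separable with $k\le K$, then $\beta\le(k+O(\sqrt{KD}))/n$ with probability at least $1-\delta$.
\item[(c)] The expected running time is $O(n^2\log^4n\,\log(1/\delta))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a). In each trial the voters are iid and independent of the list. If $e$ is binomial with mean $\mu$, Chernoff's bound gives $e\ge\mu-\sqrt{2\mu a}$, and hence $\mu\le e+\sqrt{2ea}+2a$, except with probability $\exp(-a)$. Given the list, apply this with $a=a_j$ to the mistakes within group $j$ of each of the $2^{t_j}$ labelings of that group. The total failure probability is at most
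\[
\sum_{i\ge1}\sum_{j\ge0}i^{-2}\exp(-j-D-1)\le\exp(-D).
\]
Outside the failure event, summing over the groups bounds the error of trial $i$ by $\beta_i$.

(b). Put $\lambda_j=(j+1)^3/\omega$ and $w_j=2+1/(2\lambda_j)$. Then $\sum_{j=0}^L(j+1)w_j=O(L^2+\omega)=O(\omega)$. From $\sqrt{2e_ja_j}\le\lambda_je_j+a_j/(2\lambda_j)$ we get
\[
v\beta_i\le\xi_i+O(\omega)\ln i,\qquad\text{where}\quad\xi_i=\sum_{j=0}^L\Big((1+\lambda_j)e_j+w_j(t_j+j+D+1)\Big).
\]
For fixed $S$ the $\xi_i$ are iid. Conditioning on $\calE$ inflates the bounds of Lemma~\ref{lem:trial}(a) by at most $4/3$, and Lemma~\ref{lem:trial}(b) gives $\E[e_0\mid\calE]=O(K)$. Given $\calE$, the terms $\lambda_je_j$ thus have total mean $O(K/\omega)=O(\Delta)$. The terms involving $w_j$ have total mean $O(\omega D)=O(\Delta)$. Hence
\[
\E[\xi_1\mid\calE]\le z:=vk/n+\alpha,
\]
where $\alpha=C_1\Delta$ for a universal $C_1\ge1$.

Apply Lemma~\ref{lem:restart}, in which $T\le\omega+3\le4\omega$. With probability at least $1-\delta$, it provides an index $i\le\min\{N,4(t+2)^2D\}$ with
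\[
v\beta_i\le vk/n+2\alpha-t\alpha+O(\omega)\big(D+\ln(t+2)\big).
\]
Since $\alpha\ge\omega D$, the right side is at most $vk/n+O(\Delta)$, uniformly in $t$.

(c). Given its contents, each calibration segment or block is in uniformly random order. By Lemma~\ref{lem:radius}, the critical radii of one trial cost $O((b^2+L^2D^2)\log^4n)$ in expectation. The list has expected length $O(DL)$, so the remaining work is $O(nDL)$. Multiply by $N$, and use $b=n/\omega^2$, $L^2=O(\omega)$ and $\omega^2D=K\le n$.
\end{proof}

\subsection{The full learner}
A union bound over all scales of $K$ would leave a $\log\log n$ term in the result. We avoid it by estimating $K$ on half of the sample.

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a randomized algorithm with the following properties. Given a sample $S$ of size $n\ge2$ from a semimetric space and $\delta\in(0,1/2]$, it returns a list classifier $h$ and a number $\beta$ in expected time $O(n^2\log^5n\,\log(1/\delta))$. For every distribution, with probability at least $1-\delta$, the bound
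\[
\err(h)\le\beta\le\frac kn+C\,\frac{\sqrt{k(d+\ln(1/\delta))}+d+\ln(1/\delta)}n
\]
holds simultaneously for all $k,\gamma,d$ such that $S$ is $(k,\gamma,d)$-separable. The list has at most $\min\{n\beta,\M(r,S)\}$ balls, where $r$ is its smallest radius.
\end{theorem}
\begin{proof}
Put $\delta'=\delta/8$ and $m=\lfloor n/2\rfloor$. Draw disjoint random sub-samples $S_0,S_1$ of size $m$. Let $D$ range over the powers of two in $[\ln(1/\delta'),m]$.
\begin{enumerate}
\item Start with a constant classifier of score $1$. Run $\Fit(S_0,D,D,\delta')$ for each $D$, and let $\hat\beta$ be the least score so far.
\item Run $\Fit(S_1,D,K_D,\delta')$ for each $D$, where $K_D=\min\{m,n\hat\beta+D\}$.
\item Return the least score $\beta$ of all, together with its classifier.
\end{enumerate}
The running time follows from Theorem~\ref{thm:fit}(c). The length of the list is at most $\sum_ja_j\le n\beta$, and its centers are $r$-separated. Since $K_D$ is independent of $S_1$, Theorem~\ref{thm:fit}(a) applies to every call. So $\err(h)\le\beta$, except with probability $2\sum_De^{-D}\le4\delta'$.

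Now fix $S$ and one triple $(k,\gamma,d)$ for which it is separable. Both $S_0$ and $S_1$ inherit this property. Let $D$ be the least power of two that is at least $d+\ln(1/\delta')$. If $D>m$, the claim follows from $\beta\le1$, so assume $D\le m$.

Let $D'$ be the least power of two that is at least $k+D$. Except with probability $\delta'$, we have $\hat\beta=O((k+D)/n)$. This is trivial if $D'>m$, and otherwise it is Theorem~\ref{thm:fit}(b) for $\Fit(S_0,D',D',\delta')$. Next, Bernstein's inequality, which remains valid without replacement \citep{Hoe63}, bounds the number $k_1$ of outliers in $S_1$. Except with probability $\delta'$,
\[
k_1/m\le k/n+O\big((\sqrt{kD}+D)/n\big).
\]
If $n\hat\beta\le k$, then $\beta\le k/n$ and we are done. Otherwise $k_1\le K_D=O(k+D)$. Theorem~\ref{thm:fit}(b) then gives, except with probability $\delta'$,
\[
\beta\le k_1/m+O\big(\sqrt{(k+D)D}/n\big).
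\]
This proves the bound for the fixed triple, with a universal constant $C$. Finally, for each $S$ choose the triple that minimizes this bound. It then holds for all triples, and the total failure probability is at most $7\delta'$.
\end{proof}

There is no conflict with the hardness result of \citet[Theorem~8]{GK15}. That result concerns finding the sub-sample with the best nearest-neighbor compression bound, which our learner does not attempt.

\section{Generalization guarantees}
We now fix $\gamma$, assume that $M=\M(\gamma,\X)$ is finite, and consider $P\in\calP(\gamma,\eta)$. The number of outliers in $S$ is binomial with mean at most $\eta n$. Theorem~\ref{thm:main} and Bernstein's inequality therefore give, with probability at least $1-\delta$,
\begin{equation}\label{eq:pop}
\err(h)\le\eta+O\left(\sqrt{\frac{\eta(M+\ln(1/\delta))}n}+\frac{M+\ln(1/\delta)}n\right).
\end{equation}
In this section we find the sharp constant for the expected error, and show that (\ref{eq:pop}) is optimal in every space. Let $\Phi$ be the standard normal distribution function, and let
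\[
c_\infty=\max_{z>0}z\Phi(-z)=0.16997\ldots,
\]
where the maximum is attained at $z_*=0.75\ldots$.

\subsection{Voting in a single cell}
Consider a cell whose two labels have masses $m+g$ and $m$, with $g\ge0$, and put $p=2m+g$. Among $N\ge1$ independent examples, let $\Sigma$ be the number that fall in the cell with the first label, minus the number that fall in it with the second. A wrong vote costs $g$. The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:cell}
\begin{enumerate}
\item[(a)] $g\,\P(\Sigma\le0)\le c_\infty\sqrt{2m/N}+O(1/N)$.
\item[(b)] If $g\ge p/4$, then $g\,\P(\Sigma\le0)\le4/N$.
\item[(c)] If $g=z_*\sqrt{2m/N}$, then $g\,\P(\Sigma<0)\ge c_\infty\sqrt{2m/N}-O(1/N)$.
\end{enumerate}
\end{lemma}

\subsection{The sharp constant for a known margin}
The \emph{one-pass rule} builds the greedy list on $X_1,\ldots,X_n$ at radius $\gamma$. It labels each cell by a majority vote of the sample points in it, excluding the example that opened the cell. Ties and the remainder are labeled arbitrarily. Training takes time $O(nM)$, and a prediction takes time $O(M)$.

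\begin{theorem}\label{thm:sharp}
For every $P\in\calP(\gamma,\eta)$, the one-pass rule satisfies
\[
\E\,\err(h)\le\eta+c_\infty\sqrt{2\eta M/n}+O(M/n).
\]
If $M\ge2$ and $\eta\le1/16$, then $M$ may be replaced by $M-1$ under the square root.
\end{theorem}
\begin{proof}
Throughout, $s$ ranges over $1,\ldots,n'$, where $n'=\lfloor n/2\rfloor$. Let $p_s,m_s,g_s$ be the parameters of the cell opened at time $s$, all zero if none is opened. At most $M$ cells are opened. Let $u_s$ be the uncovered mass after time $s$, with $u_0=1$, and put $x=2\sum_sm_s$. Lemmas~\ref{lem:swap} and~\ref{lem:cover}(a), applied with an independent test example, give
\[
\E x\le2\eta,\qquad\E u_s\le2M/(s+1).
\]
The region uncovered at time $n'$ thus contributes $O(M/n)$ to the expected error.

The voters in the cell opened at time $s$ come from the $n-s$ later examples, which are independent of that cell. Let $I=\{s:g_s<p_s/4\}$. Use Lemma~\ref{lem:cell}(a) for $s\in I$ and Lemma~\ref{lem:cell}(b) for the other opened cells. Since $(n-s)^{-1/2}\le n^{-1/2}(1+s/n)$, we obtain
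\begin{equation}\label{eq:onepass}
\E\,\err(h)\le\eta+\frac{c_\infty}{\sqrt n}\,\E\sum_{s\in I}\sqrt{2m_s}\Big(1+\frac sn\Big)+O(M/n).
\end{equation}
We have $2m_s\le p_s=u_{s-1}-u_s$. Summation by parts gives
\[
\E\sum_ss^2p_s\le\sum_s(2s-1)\,\E u_{s-1}\le2Mn.
\]
By Cauchy--Schwarz, $\E\sum_ss\sqrt{2m_s}\le M\sqrt{2n}$, so the terms with $s/n$ contribute $O(M/n)$ to (\ref{eq:onepass}). Also $\sum_{s\in I}\sqrt{2m_s}\le\sqrt{|I|x}$. The first claim follows from $|I|\le M$ and Jensen's inequality.

For the second claim we may assume that $\theta=\sqrt{2\eta}$ is positive. It suffices to show that
\begin{equation}\label{eq:tangent}
\sqrt{|I|x}\le\sqrt{M-1}\cdot\frac{\theta+x/\theta}2,
\end{equation}
because the right side has mean at most $\theta\sqrt{M-1}$. If $|I|\le M-1$, this is the AM--GM inequality. If $|I|=M$, the centers form a largest $\gamma$-separated set, so the cells indexed by $I$ cover $\X$. Each has $2m_s>3p_s/4$, and hence $x>3/4\ge6\theta^2$. It follows that
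\[
\frac{\theta+x/\theta}2\ge\frac{\sqrt6+1/\sqrt6}2\sqrt x\ge\sqrt{2x}.
\]
Now (\ref{eq:tangent}) follows from $M\le2(M-1)$.
\end{proof}

\subsection{Lower bounds}
The lower bounds use the classical hypercube construction \citep{DL95,KP19}, placed on a largest separated set. We include the proof to show that it matches the upper bounds in each space.

\begin{theorem}\label{thm:lower}
Let $\X$ be any semimetric space with $2\le M=\M(\gamma,\X)\le n$, and let $\eta\le1/16$. For every learner, randomized or not:
\begin{enumerate}
\item[(a)] some $P\in\calP(\gamma,\eta)$ forces $\E\,\err(h)\ge\eta+c_\infty\sqrt{2\eta(M-1)/n}-O(M/n)$;
\item[(b)] if $e^{-n}\le\delta\le1/16$ and $A=M+\ln(1/\delta)$, then some $P\in\calP(\gamma,\eta)$ forces $\err(h)\ge\eta+\Omega(\sqrt{\eta A/n}+A/n)$ with probability at least $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\gamma$-separated points $x_0,\ldots,x_H$ with $1\le H\le M-1$, and put $m=\eta/H$. For $\sigma\in\{-1,1\}^H$, let $P_\sigma$ give mass $m+g$ to $(x_i,\sigma_i)$ and mass $m$ to $(x_i,-\sigma_i)$, for $1\le i\le H$. The rest of the mass goes to $(x_0,1)$. Each choice of $g$ below has $2\eta+Hg\le1$. Then $P_\sigma\in\calP(\gamma,\eta)$, and
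\[
\err(h)\ge\eta+g\,|\{i\ge1:h(x_i)\ne\sigma_i\}|.
\]
Draw $\sigma$ uniformly. It suffices to prove each claim on average over $\sigma$.

(a). The case $\eta=0$ is trivial. Otherwise take $H=M-1$ and $g=z_*\sqrt{2m/n}$. The Bayes estimate of $\sigma_i$ is the majority label at $x_i$. So $\P(h(x_i)\ne\sigma_i)\ge\P(\Sigma<0)$, and Lemma~\ref{lem:cell}(c) gives the claim.

(b). Take $g=2\sqrt{m\tau}+\tau$, where $H\tau\le1/4$. Two distributions that differ in one sign have Hellinger affinity $1-\tau$. Le Cam's two-point inequality then gives $\P(h(x_i)\ne\sigma_i)\ge\frac14(1-\tau)^{2n}$.

If $M\ge\ln(1/\delta)$, choose $H=M-1$ and $\tau=1/(4n)$. The expected fraction of wrong signs is at least $1/8$, so this fraction is at least $1/16$ with probability at least $1/16$. If $M<\ln(1/\delta)$, choose $H=1$ and $\tau=\ln(1/(4\delta))/(4n)$. The single sign is then wrong with probability at least $\frac14e^{-4n\tau}=\delta$. In both cases $Hg=\Omega(\sqrt{\eta A/n}+A/n)$.
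\end{proof}

Part (b) shows that (\ref{eq:pop}) is optimal up to the universal constant. Part (a) and Theorem~\ref{thm:sharp} give, for every semimetric space with $2\le M\le n$ and every $\eta\le1/16$,
\[
\inf_{\text{learners}}\ \sup_{P\in\calP(\gamma,\eta)}\E\,\err(h)=\eta+c_\infty\sqrt{\frac{2\eta(M-1)}n}\pm O\Big(\frac Mn\Big).
\]

\appendix
\section{Deferred proof}
\subsection*{Proof of Lemma~\ref{lem:cell}}
\begin{proof}
The variable $\Sigma$ is a sum of $N$ iid terms in $\{-1,0,1\}$, with mean $g$ and variance $\nu^2=p-g^2$. Thus $2m\le\nu^2\le2m+g$. The cases $g\in\{0,1\}$ are trivial, so assume $0<g<1$, which implies $\nu>0$. Chebyshev's inequality gives $g\,\P(\Sigma\le0)\le p/(Ng)$, proving (b).

For iid terms with third absolute central moment $\kappa$, the non-uniform Berry--Esseen inequality \citep{Nag65} states that
\[
\big|\P(\Sigma-Ng\le y\nu\sqrt N)-\Phi(y)\big|=O\left(\frac{\kappa}{\nu^3\sqrt N(1+|y|)^3}\right)\qquad\text{for all real }y.
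\]
Taking left limits gives the same bound for the strict inequality. Here $\kappa\le2\nu^2$. Put $z=g\sqrt N/\nu$, take $y=-z$, and multiply by $g=z\nu/\sqrt N$. Then both $g\,\P(\Sigma\le0)$ and $g\,\P(\Sigma<0)$ are within $O(1/N)$ of $g\Phi(-z)$.

For (a), the inequality $\nu^2\le2m+z\nu/\sqrt N$ implies $\nu\le\sqrt{2m}+z/\sqrt N$. Hence
\[
g\Phi(-z)\le z\Phi(-z)\sqrt{2m/N}+z^2\Phi(-z)/N\le c_\infty\sqrt{2m/N}+O(1/N).
\]
For (c), $\nu^2\ge2m$ implies $z\le z_*$, so $g\Phi(-z)\ge g\Phi(-z_*)=c_\infty\sqrt{2m/N}$.
\end{proof}

\end{document}
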